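# MULTIOBJECTIVE DUALITY WITHOUT A CONSTRAINT QUALIFICATION: WHEN FINITELY MANY GRADIENTS SUFFICE, AND HOW MANY

Claude

*Autonomous unpublished manuscript*

Two explicit Mond-Weir type duals are given for a multiobjective fractional program with $n$ variables, $k$ objectives and $m$ constraints, where $k+m\geqq 2$. They evaluate the data and their gradients at several points. The first uses $\min\{\lceil n/2\rceil+1,\,k+m\}$ points and applies when the parametric objectives and the constraints are faithfully convex, or analytic and pseudoconvex, on $R^n$. The second uses $n+1$ points and applies when they are analytic and pseudoconvex on any open convex domain. Weak duality, and strong duality at every efficient solution, hold with no constraint qualification. Converse duality holds for feasible problems with closed upper image.

No dual built from values and gradients has weak and strong duality with fewer points. In the first case this is so even for convex quadratics, and in the second whenever the domain contains no line. Finally, let convex data be drawn from a linear space of $C^1$ functions on $R^n$ that contains the constants and is closed under affine substitution and multiplication by polynomials. Then finitely many points suffice if and only if every convex member of the space is faithfully convex.

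**Keywords.** Multiobjective fractional programming, Fritz John conditions, exact duality, faithful convexity, optimality certificates.

## 1. Introduction

Gulati and Ahmad (1998) used Fritz John conditions to remove the constraint qualification from the strong duality theorem for a dual of the type of Mond and Weir (1981). The difficulty then moves to weak duality, where they need positive objective multipliers or a form of strict convexity. Their converse theorem needs a definite Hessian and linearly independent gradients. Convexity alone is not enough for their dual, as the problem

$$\text{Minimize } x_1+x_2^2\quad\text{subject to}\quad x_1^2\leqq 0 \tag{E}$$

shows. If the objective multiplier may vanish, the dual is unbounded. If it must be positive, the value $0$ is not attained. We ask whether any dual built from finitely many values and gradients can have both weak and strong duality, and how many points it needs.

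The known ways around a constraint qualification use other information.

- Ben-Israel, Ben-Tal and Zlobec (1981) characterize optimality through the constraints that vanish on the whole feasible set and their cones of directions of constancy. The duals of Mond and Zlobec (1979) and Egudo, Weir and Mond (1992) contain these objects, which must be found first.
- Jeyakumar, Lee and Dinh (2003) use infinite sequences of multipliers.
- Ramana (1997) gave an explicit exact dual for semidefinite programs. It encodes the facial reduction of Borwein and Wolkowicz (1981) and depends on the structure of the cone; see Pataki (2013) and, for second order cones, Hu (2026).

The closest earlier results are those of Abrams and Kerzner (1978), who find the vanishing constraints by repeated use of multipliers, and Wolkowicz (1978), who computes the directions of constancy of a faithfully convex function from gradients. Some finite first order test for faithfully convex programs on $R^n$ is implicit in their work. We use their reduction, together with Ramana's idea of placing all its steps in one dual. The new results are the explicit duals and their duality theorems, the treatment of pseudoconvex data and general domains, the exact numbers of points, and the necessity of faithful convexity.

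Let $C\subseteq R^n$ be nonempty, open and convex. The primal problem is

$$(VFP)\qquad \text{Minimize } F(x)=\left[\frac{f_1(x)}{h_1(x)},\ldots,\frac{f_k(x)}{h_k(x)}\right]\quad\text{subject to}\quad x\in X=\{x\in C: g(x)\leqq 0\},$$

where $f,h:C\to R^k$ and $g:C\to R^m$ are continuously differentiable, $k\geqq1$ and $k+m\geqq2$. Let $K=\{1,\ldots,k\}$, and let $P$ be the set of $j$ for which $h_j$ is not affine. On $X$ we assume $h_j>0$ for $j\in K$ and $f_j\geqq0$ for $j\in P$.

For vectors, $\leqq$ and $<$ are taken componentwise, and $x\leq y$ means $x\leqq y$ and $x\neq y$. A vector $s\in R^k$ is *admissible* if $s_j\geqq0$ for $j\in P$. For such $s$ put

$$\varphi=(\varphi_1,\ldots,\varphi_{k+m})=(f_1-s_1h_1,\ldots,f_k-s_kh_k,\ g_1,\ldots,g_m).$$

For $\lambda\in R^{k+m}$ we write $\lambda\nabla\varphi(z)=\sum_\alpha\lambda_\alpha\nabla\varphi_\alpha(z)$ and $\operatorname{supp}\lambda=\{\alpha:\lambda_\alpha\neq0\}$. Finally, let

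$$N=\min\{\lceil n/2\rceil,\ k+m-1\}.$$

The first dual has the variables $v,s\in R^k$, points $y,z^1,\ldots,z^N\in C$ and multipliers $\lambda^t,\mu^{t,a}\in R^{k+m}$:

$(VD_1)$ Maximize $v$ subject to

$$\lambda^0\nabla\varphi(y)=0, \tag{1}$$

$$\lambda^t\nabla\varphi(y)+\sum_{a=1}^N\mu^{t,a}\nabla\varphi(z^a)=0,\qquad t=1,\ldots,n, \tag{2}$$

$$-\lambda^{t-1}\leqq\mu^{t,a}\leqq\lambda^{t-1},\qquad t=1,\ldots,n,\quad a=1,\ldots,N, \tag{3}$$

$$\lambda^t\geqq0,\quad \lambda^t_\alpha\varphi_\alpha(y)\geqq0,\qquad t=0,\ldots,n,\quad \alpha=1,\ldots,k+m, \tag{4}$$

$$s\text{ admissible},\quad v\leqq s,\quad \lambda^n_j+\sum_{l\in K}\lambda^n_l(s_l-v_l)>0,\qquad j\in K. \tag{5}$$

Equation (1) is the Fritz John equation. A function that has a positive multiplier at one level may contribute its gradients at the points $z^a$ to the next level.

The second dual uses points $y,z^1,\ldots,z^n\in C$. Put $e_a=z^a-y$. Each index $a$ has a level $\theta(a)\in\{0,\ldots,n\}$, which is also a variable:

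$(VD_2)$ Maximize $v$ subject to (4), (5),

$$e_1,\ldots,e_n\text{ are linearly independent},\qquad y+\textstyle\sum_a\xi_ae_a\in C\ \text{ for all }\xi\in[-1,1]^n, \tag{6}$$

$$\lambda^t\nabla\varphi(y)e_a=0\quad\text{if }\theta(a)\geqq t, \tag{7}$$

$$\lambda^t_\alpha\big(\varphi_\alpha(z^a)-\varphi_\alpha(y)\big)=0\quad\text{for all }\alpha,\text{ if }\theta(a)>t, \tag{8}$$

and, for each $a$ with $t=\theta(a)<n$,

$$\begin{gathered}\mu^a\geq0,\qquad \operatorname{supp}\mu^a\subseteq\{\alpha\in\operatorname{supp}\lambda^t:\varphi_\alpha(z^a)>\varphi_\alpha(y)\},\\ \mu^a\nabla\varphi(z^a)e_b=0\quad\text{for all }b\neq a\text{ with }\theta(b)=t.\end{gathered} \tag{9}$$

**Definition 1.** A vector $v$ is *dominated* if $F(x)\leq v$ for some $x\in X$. A point $\bar x\in X$ is *efficient* if $F(\bar x)$ is not dominated. The objective vector $v$ of a dual feasible solution is a *dual value*. That solution is *efficient* if no dual value $v'$ satisfies $v\leq v'$.

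A function $\psi$ is pseudoconvex if $\nabla\psi(y)(x-y)\geqq0$ implies $\psi(x)\geqq\psi(y)$. It is then quasiconvex, so $\psi(x)\leqq\psi(y)$ implies $\nabla\psi(y)(x-y)\leqq0$ (Mangasarian, 1969). A convex function on $R^n$ is *faithfully convex* if it is affine on every line that contains a nondegenerate segment on which it is affine (Rockafellar, 1971). Strictly convex functions and analytic convex functions are examples.

**Definition 2.** A function $\psi$ on $C$ is *faithful* if, whenever it is constant on a segment $[y,x]$, we have $\nabla\psi(z)(x-y)=0$ for all $z\in C$. It is *weakly faithful* if, whenever it is constant on a nondegenerate segment, it is constant on the intersection of $C$ with the line through that segment.

We use $(VD_1)$ under the first of the following hypotheses and $(VD_2)$ under the second.

$(H_1)$ For every admissible $s$, each $\varphi_\alpha$ is pseudoconvex and faithful.

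$(H_2)$ For every admissible $s$, each $\varphi_\alpha$ is pseudoconvex and weakly faithful.

**Lemma 1.**

(a) $(H_1)$ holds if $C=R^n$ and all $f_j$, $-h_j$, $g_i$ are faithfully convex.

(b) Let each $\varphi_\alpha$ be analytic and pseudoconvex for every admissible $s$. Then $(H_2)$ holds, and $(H_1)$ holds if $C=R^n$.

**Proof.** (a) If a sum of convex functions is affine on a segment, so is each summand. Hence each $\psi=\varphi_\alpha$ is faithfully convex. If it equals $c$ on $[y,y+d]$, then for all $z$ and all real $\tau$,

$$c=\psi(y+\tau d)\geqq\psi(z)+\nabla\psi(z)(y+\tau d-z).$$

Therefore $\nabla\psi(z)d=0$.

(b) The first claim is the identity theorem. Let $C=R^n$, and let $\psi=\varphi_\alpha$ equal $c$ on a line with direction $d$. If $\psi(z)>c$, the closed convex set $\{\psi\leqq\psi(z)\}$ contains this line, and hence the parallel line through $z$. Thus $\nabla\psi(z)d=0$ on the open set $\{\psi>c\}$. If this set is nonempty, the equation holds everywhere by analyticity. If it is empty, the line consists of maximizers, so $\nabla\psi=0$ there, and pseudoconvexity makes $\psi$ constant. □

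## 2. Weak Duality Theorems

**Lemma 2.** Let the $\varphi_\alpha$ be pseudoconvex, $x,y\in C$ and $\lambda\geqq0$. Suppose that $\lambda\nabla\varphi(y)(x-y)=0$ and that $\varphi_\alpha(x)\leqq\varphi_\alpha(y)$ for $\alpha\in\operatorname{supp}\lambda$. Then these $\varphi_\alpha$ are constant on $[y,x]$.

**Proof.** For $\alpha\in\operatorname{supp}\lambda$, the numbers $\nabla\varphi_\alpha(y)(x-y)$ are nonpositive and a positive combination of them vanishes. So each is zero. On the segment, pseudoconvexity gives $\varphi_\alpha\geqq\varphi_\alpha(y)$, and quasiconvexity gives the opposite inequality. □

**Lemma 3.** Assume $(H_2)$. Let $E$ be a subspace, $y\in C$, $\lambda\geqq0$ and $\lambda\nabla\varphi(y)\perp E$. Then

$$Z=\{x\in(y+E)\cap C:\ \varphi_\alpha(x)\leqq\varphi_\alpha(y)\text{ for }\alpha\in\operatorname{supp}\lambda\}$$

equals $(y+E')\cap C$ for a subspace $E'\subseteq E$, and these $\varphi_\alpha$ are constant on $Z$.

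**Proof.** The set $Z$ is convex and contains $y$. Let $x\in Z$, $x\neq y$. By Lemma 2 and weak faithfulness, the functions are constant on the whole chord of $C$ through $y$ and $x$, so this chord lies in $Z$. Since $C$ is open, the chord extends on both sides of $y$. The convex cone $E'$ generated by $Z-y$ is therefore a subspace. Every point of $(y+E')\cap C$ other than $y$ lies on such a chord. □

**Lemma 4.** Assume $(H_i)$, where $i=1$ or $2$, and take a feasible solution of $(VD_i)$. Let $x\in C$ and $\varphi(x)\leqq0$. Then $\varphi_\alpha$ vanishes on $[y,x]$ for every $t$ and every $\alpha\in\operatorname{supp}\lambda^t$.

**Proof.** For these $\alpha$, (4) gives $\varphi_\alpha(x)\leqq0\leqq\varphi_\alpha(y)$. By Lemma 2 it suffices to prove

$$\lambda^t\nabla\varphi(y)(x-y)=0,\qquad t=0,\ldots,n. \tag{10}$$

Let $i=1$. For $t=0$, (10) follows from (1). Suppose it holds for $t-1$. Lemma 2 and faithfulness give $\nabla\varphi_\alpha(z^a)(x-y)=0$ for all $a$ and all $\alpha\in\operatorname{supp}\lambda^{t-1}$. By (3), $\operatorname{supp}\mu^{t,a}\subseteq\operatorname{supp}\lambda^{t-1}$. Hence (2) yields (10) for $t$.

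Let $i=2$, and put $E_t=\operatorname{span}\{e_a:\theta(a)\geqq t\}$. By (7), it suffices to show that $x-y\in E_t$ for each $t\leqq n$. This holds for $t=0$. Suppose it holds for some $t<n$, and apply Lemma 3 to $E_t$ and $\lambda^t$. Then $x-y\in E'$, and (8) gives $E_{t+1}\subseteq E'$.

Suppose that $E'\neq E_{t+1}$. Then $E'$ contains a nonzero vector $d=\sum_{\theta(b)=t}\xi_be_b$. Scale it so that $\xi_a=1=\max_b|\xi_b|$ for some $a$. By (6), $y+d\in C$, and so $y+d\in Z$. For $\alpha\in\operatorname{supp}\mu^a$ we get

$$\varphi_\alpha(y+d)\leqq\varphi_\alpha(y)<\varphi_\alpha(z^a).$$

Pseudoconvexity gives $\nabla\varphi_\alpha(z^a)(d-e_a)<0$. As $\mu^a$ is nonnegative and nonzero, $\mu^a\nabla\varphi(z^a)(d-e_a)<0$, which contradicts (9). Hence $x-y\in E_{t+1}$. □

**Theorem 1.** (Weak Duality). Under $(H_i)$, no dual value of $(VD_i)$ is dominated.

**Proof.** Suppose that $x\in X$ and $F(x)\leq v$, with $F_r(x)<v_r$. Since $v\leqq s$, we have $\varphi(x)\leqq0$. By Lemma 4, each $l\in K$ with $\lambda^n_l>0$ satisfies $F_l(x)=s_l$, and hence $F_l(x)=v_l=s_l$. Therefore $\lambda^n_r=0$ and $\sum_{l\in K}\lambda^n_l(s_l-v_l)=0$. This contradicts (5) for $j=r$. □

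**Corollary 1.** Assume $(H_i)$. If $\bar x\in X$ and a feasible solution of $(VD_i)$ has the value $F(\bar x)$, then both are efficient.

## 3. Strong and Converse Duality Theorems

The next lemma produces dual solutions. Its proof uses the penalty function

$$\Pi_I(x)=\sum_{\alpha\in I}\max\{\varphi_\alpha(x),0\}^2,$$

as in the proof of the Fritz John rule by McShane (1973). The determinant in its second part is borrowed from the construction of an Auerbach basis.

**Lemma 5.** Assume $(H_i)$. Let $s$ be admissible, $y\in C$ and $\varphi(y)\leqq0$. With this $y$ and $s$, all constraints of $(VD_i)$ other than (5) can be satisfied in such a way that some $x^\circ\in C$ has

$$\varphi_\alpha(x^\circ)=0\ \text{ for }\alpha\in\operatorname{supp}\lambda^n,\qquad \varphi_\alpha(x^\circ)<0\ \text{ for all other }\alpha. \tag{11}$$

**Proof.** Let $A=\{\alpha:\varphi_\alpha(y)=0\}$. For a subspace $E$, consider the vectors $\lambda\geqq0$ with support in $A$ and $\lambda\nabla\varphi(y)\perp E$. They satisfy (4). They form a convex cone, so one of them has a support that contains all the others. Call this support $I(E)$.

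We first observe:

(G) If $\varphi_\alpha$ vanishes on $(y+E)\cap C$ for each $\alpha\in I(E)$, then some $x^\circ$ satisfies (11) with $I(E)$ in place of $\operatorname{supp}\lambda^n$.

Indeed, Gordan's theorem in $E$ gives $d\in E$ with $\nabla\varphi_\alpha(y)d<0$ for all $\alpha\in A\setminus I(E)$. Take $x^\circ=y+\tau d$ with $\tau>0$ small.

*The dual $(VD_1)$.* Put $W_{-1}=\{0\}$ and, for $t\geqq0$,

$$I_t=I(W_{t-1}^\perp),\qquad W_t=\operatorname{span}\{\nabla\varphi_\alpha(z):\alpha\in I_t,\ z\in C\}.$$

By induction both sequences are nondecreasing. Choose $\bar\lambda^t\geqq0$ with support $I_t$ such that $c_t=\bar\lambda^t\nabla\varphi(y)\in W_{t-1}$. Let $\sigma$ be the first $t\geqq0$ with $I_{t+1}=I_t$. Then (G) applies to $E=W_\sigma^\perp$, for which $I(E)=I_\sigma$.

For $t<\sigma$ the number $d_t=\dim W_t-\dim W_{t-1}$ is positive, since otherwise $I_{t+1}=I_t$. In particular $I_0\neq\emptyset$ if $\sigma\geqq1$. As $I_0,\ldots,I_\sigma$ are distinct, we obtain

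$$\sigma\leqq d_0+\cdots+d_{\sigma-1}\leqq n,\qquad \sigma\leqq k+m-1. \tag{12}$$

We claim that there are points $z^1,\ldots,z^N$ with

$$c_{t+1}\in\operatorname{span}\{\nabla\varphi_\alpha(z^a):\alpha\in I_t,\ 1\leqq a\leqq N\},\qquad 0\leqq t<\sigma. \tag{13}$$

*Case 1: $\sigma\leqq N$.* We use one point for each $t<\sigma$. If $\Pi_{I_t}(y+d)=0$, then Lemma 2 and faithfulness, applied to $\bar\lambda^0,\ldots,\bar\lambda^t$ in turn, give $d\perp W_0,\ldots,d\perp W_t$. So $y$ is the only zero of $\Pi_{I_t}$ in $(y+W_t)\cap C$.

Let $B$ be a closed ball about $0$ in $W_t$ with $y+B\subseteq C$. For small $\varepsilon>0$, the function $\Pi_{I_t}(y+d)-\varepsilon c_{t+1}d$ is positive on the relative boundary of $B$ and zero at $0$. It therefore has a minimizer $d$ in the relative interior. Put $z^{t+1}=y+d$. The vector $\nabla\Pi_{I_t}(z^{t+1})-\varepsilon c_{t+1}$ lies in $W_t$ and is orthogonal to $W_t$, so it is zero. This gives (13). Any unused points are arbitrary.

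*Case 2: $\sigma>N$.* By (12), $N=\lceil n/2\rceil$ and

$$d_t\leqq n-(\sigma-1)\leqq n-N\leqq N.$$

We now make each point serve all levels. Let $T$ be a subspace that does not contain every gradient of $\varphi_\alpha$. The set $\{z:\nabla\varphi_\alpha(z)\in T\}$ is closed in $C$, and it has no interior. Otherwise $\varphi_\alpha$ would be constant on a segment in each direction of $T^\perp$, and faithfulness would put every gradient in $T$.

Finitely many such sets cannot cover $C$. We may therefore choose $z^1,\ldots,z^N$ successively so that, for all $t<\sigma$ at once, the space

$$T_{t,a}=W_{t-1}+\operatorname{span}\{\nabla\varphi_\alpha(z^b):\alpha\in I_t,\ 1\leqq b\leqq a\}$$

is larger than $T_{t,a-1}$ unless $T_{t,a-1}=W_t$. Since $d_t\leqq N$, we get $T_{t,N}=W_t$. By induction on $t$, the span in (13) is all of $W_t$. This proves the claim.

By (13), equation (2) holds for $1\leqq t\leqq\sigma$ with $\bar\lambda^t$ and some $\bar\mu^{t,a}$ supported in $I_{t-1}$. Also $c_0=0$. Choose $M>0$ with $|\bar\mu^{t,a}_\alpha|\leqq M\bar\lambda^{t-1}_\alpha$ throughout, and multiply the multipliers of level $t$ by $M^{\sigma-t}$. Then (3) holds. Finally, renumber the levels $0,\ldots,\sigma$ as $n-\sigma,\ldots,n$, and set all remaining multipliers equal to zero.

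*The dual $(VD_2)$.* Put $E_0=R^n$. For $t=0,\ldots,n$, choose $\lambda^t\geqq0$ with support $I(E_t)$ and $\lambda^t\nabla\varphi(y)\perp E_t$. Let $E_{t+1}\subseteq E_t$ be the subspace given by Lemma 3. It depends only on $E_t$, so the sequence is constant once two consecutive terms agree. Hence $E_{n+1}=E_n$, and (G) gives (11).

Choose $\rho>0$ so that $C$ contains the closed ball of radius $n\rho$ about $y$. Take a basis of $E_n$ with vectors of norm at most $\rho$, and give them level $n$.

For each $t<n$ with $E_{t+1}\neq E_t$, let $L$ be a complement of $E_{t+1}$ in $E_t$. Put $\Pi=\Pi_{I(E_t)}$. By Lemma 3, $y$ is the only zero of $\Pi$ in $(y+L)\cap C$. Thus $\Pi(y+d)\geqq\delta>0$ for $d\in L$, $\|d\|=\rho$. Minimize

$$\sum_a\Pi(y+e_a)-\varepsilon\log|\det(e_a)|$$

over all bases $(e_a)$ of $L$ with $\|e_a\|\leqq\rho$, the determinant being taken in $L$. The minimum exists, since the function tends to $+\infty$ as the determinant tends to zero.

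Some fixed basis has $\sum_a\Pi(y+e_a)<\delta/2$, and the determinant is bounded. So for small $\varepsilon>0$ every vector of a minimizing basis has norm less than $\rho$. Differentiating with respect to $e_a$ in the direction $e_b$ gives

$$\nabla\Pi(y+e_a)e_b=\begin{cases}\varepsilon,& b=a,\\ 0,& b\neq a.\end{cases}$$

Give these vectors level $t$. Put $\mu^a_\alpha=2\max\{\varphi_\alpha(y+e_a),0\}$ for $\alpha\in I(E_t)$, and $\mu^a_\alpha=0$ otherwise. Then (9) holds.

The vectors of all levels together form a basis satisfying (6). Those of level at least $t$ lie in $E_t$. This gives (7) and, by Lemma 3, also (8). □

**Theorem 2.** (Strong Duality). Assume $(H_i)$, and let $\bar x$ be efficient for (VFP). Then $(VD_i)$ has an efficient solution with $y=\bar x$, $v=s=F(\bar x)$ and $\lambda^n_j>0$ for all $j\in K$.

**Proof.** Apply Lemma 5 with $y=\bar x$ and $s=F(\bar x)$. By (11), $x^\circ\in X$ and $F(x^\circ)\leqq F(\bar x)$, with strict inequality in each component $j$ for which $\lambda^n_j=0$. Efficiency excludes such components. So (5) holds with $v=s$, and Corollary 1 applies. □

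**Theorem 3.** (Converse Duality). Assume $(H_i)$, and let the upper image $U=F(X)+R^k_+$ be nonempty and closed. Then the dual values of $(VD_i)$ are exactly the vectors that are not dominated. Every efficient solution of $(VD_i)$ has the value $F(\bar x)$ for some efficient solution $\bar x$ of (VFP).

**Proof.** Dual values are not dominated, by Theorem 1. If $v\in U$ is not dominated, it is the value of an efficient point, and Theorem 2 applies.

Let $v\notin U$, and put $\mathbf 1=(1,\ldots,1)$. There is a least $\tau$ with $s=v+\tau\mathbf 1\in U$, and $\tau>0$. Choose $y\in X$ with $F(y)\leqq s$. Then $s$ is admissible and $\varphi(y)\leqq0$, so Lemma 5 applies. If $\lambda^n_j=0$ for all $j\in K$, then $x^\circ\in X$ and $F(x^\circ)<s$, contrary to the choice of $\tau$. Hence $\sum_{l\in K}\lambda^n_l(s_l-v_l)>0$, and $v$ is a dual value.

The vector $v+(\tau/2)\mathbf 1$ also lies outside $U$, so it too is a dual value. Therefore the value of an efficient dual solution lies in $U$. Since it is not dominated, it is the value of an efficient point. □

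**Theorem 4.** (Strict Converse Duality). Assume $(H_i)$. Let $\bar x\in X$, and let a feasible solution of $(VD_i)$ have the value $F(\bar x)$. If some $\varphi_\alpha$ with $\lambda^t_\alpha>0$ for some $t$ is constant on no nondegenerate segment, then $y=\bar x$, and $y$ is efficient.

**Proof.** We have $\varphi(\bar x)\leqq0$, so $\varphi_\alpha$ vanishes on $[y,\bar x]$ by Lemma 4. Hence $y=\bar x$, and Corollary 1 applies. □

**Remark 1.** The set $U$ is closed if $X$ is compact. Closedness cannot be dropped from Theorem 3. Consider minimizing $x_1$ subject to $e^{x_2}-x_1\leqq0$ and $-x_1\leqq0$. The choice $y=0$, $v=s=0$, $\lambda^n=(1,0,1)$, with all other multipliers zero, is efficient for $(VD_1)$. The primal infimum is not attained.

## 4. The Least Number of Points

We now compare the two duals with every dual that uses the same kind of information.

**Definition 3.** A *first order dual with $q$ points* is any system of conditions on a vector $v$, on $q$ points of $C$, on the values and gradients of $f,h,g$ at these points, and on auxiliary variables. The system may depend on $C$, $k$, $m$ and $P$. It is *exact* for a class of problems if, for each problem in the class, no dual value is dominated and $F(\bar x)$ is a dual value for every efficient $\bar x$.

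Neither the form of the conditions nor the number of auxiliary variables is restricted. The Wolfe and Mond-Weir duals, and that of Gulati and Ahmad (1998), have $q=1$. Basu et al. (2017) count points in a similar way for certificates of minimality over a known set.

We use the adversary argument familiar from Nemirovsky and Yudin (1983). A dual solution remains feasible when the data are changed without changing $P$ or the values and gradients at its points.

Given functions $\psi_0,\ldots,\psi_l$ with $l+1\leqq k+m$, form a *test problem* as follows. Put $h_j=1$ for all $j$ and $f_1=\psi_l$. Place $\psi_0,\ldots,\psi_{l-1}$ among the other objectives and the constraints, and fill any remaining places with zero.

In each example below, the system $\psi\leqq0$ is solvable and forces $\psi=0$. So $0$ is an efficient value, and an exact dual has a solution with $v=0$. We then alter $\psi_0$ without changing the information at the points of this solution, so that $\psi\leqq0$ acquires a solution with $\psi_l<0$. The dual value $0$ is then dominated, a contradiction.

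**Theorem 5.** On any domain $C$, a first order dual that is exact for the problems with $h_j=1$ and convex $f_j,g_i$ of degree at most two has at least

$$N+1=\min\{\lceil n/2\rceil+1,\ k+m\}$$

points. Hence $(VD_1)$ has the least possible number of points under $(H_1)$.

**Proof.** We may assume $0\in C$. Since $2N-1\leqq n$, we can name distinct coordinates $\xi_1,\ldots,\xi_N,\eta_1,\ldots,\eta_{N-1}$. With $\eta_0=\eta_N=0$, let

$$\psi_0=\|\xi\|^2,\qquad \psi_t=\xi_t+\eta_{t-1}+\eta_t^2,\quad t=1,\ldots,N.$$

The system $\psi\leqq0$ forces $\xi=0$, and then $\eta_1=0,\ldots,\eta_{N-1}=0$ in turn.

The $\xi$-parts of any $N$ points lie in an affine hyperplane $\{e\cdot\xi=c\}$ of $R^N$, where $\|e\|=1$. Choose the sign of $(e,c)$ so that the first nonzero component $e_r$ is negative. Replace $\psi_0$ by

$$\tilde\psi_0=\|\xi\|^2-(e\cdot\xi-c)^2.$$

This function is convex and has the same values and gradients as $\psi_0$ at the $N$ points.

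For small $\tau>0$, take $\xi=\tau e$, $\eta_t=0$ for $t<r$, and $\eta_t=-2\tau$ for $r\leqq t<N$. Set any other coordinates to zero. Then $\tilde\psi_0=2c\tau-c^2\leqq0$, and $\psi_t=0$ for $1\leqq t<r$. Also $\psi_r=\tau e_r+O(\tau^2)<0$, and $\psi_t=\tau(e_t-2)+O(\tau^2)<0$ for $t>r$. In particular $\psi_N<0$. So $N$ points do not suffice. □

**Theorem 6.** Let $C$ contain no line. A first order dual that is exact for the problems with $h_j=1$ and $f_j,g_i$ analytic and convex on $C$ has at least $n+1$ points. Hence, on such a domain, $(VD_2)$ has the least possible number of points under $(H_2)$.

**Proof.** We may assume $0\in C$. Let $B$ be the open ball of any radius $R$ about $0$. We first prove the following claim.

*For any $n$ points of $B$ there is a polynomial $G$, convex on $B$, with the same values and gradients as $\|x\|^2$ at these points, such that $G(x)\leqq0$ and $x_1<0$ for some $x$ arbitrarily near $0$.*

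If none of the points $z^a$ is $0$, take $G=\|x\|^2-\varepsilon\prod_a\|x-z^a\|^2$ with $\varepsilon>0$ small. Then $G(0)<0$.

Otherwise at most $n-1$ of the points are nonzero, and these are orthogonal to some unit vector $e$. Put $\kappa=1/(4R)^2$. For a unit vector $d$ and a polynomial $\pi$, let

$$w=x-(d\cdot x)d,\qquad G(x)=\|w\|^2\big(1+\kappa(d\cdot x)^2+\pi(x)\big).$$

Write a direction as $u+\beta d$ with $u\perp d$. When $\pi=0$, the second derivative of $G$ in this direction is

$$2\big(1+\kappa(d\cdot x)^2\big)\|u\|^2+8\kappa\beta(d\cdot x)(w\cdot u)+2\kappa\beta^2\|w\|^2\ \geqq\ \|u\|^2+\kappa\beta^2\|w\|^2,$$

because $\sqrt\kappa\,|d\cdot x|\leqq1/4$ on $B$. The term $\|w\|^2\pi$ adds

$$2\pi\|u\|^2+4(w\cdot u)\pi'+\|w\|^2\pi'',$$

where primes denote derivatives in the same direction. In absolute value this is at most $c_R\|\pi\|_{C^2(B)}(\|u\|^2+\beta^2\|w\|^2)$, with $c_R$ independent of $d$. So $G$ is convex on $B$ whenever $\|\pi\|_{C^2(B)}$ is below a positive bound independent of $d$.

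At the nonzero points $z^a$, let $\pi$ have the same values and gradients as

$$(d\cdot x)^2\big(\|w\|^{-2}-\kappa\big).$$

Then $G$ agrees with $\|x\|^2$ to first order at these points, and also at $0$. The prescribed data tend to zero as $d\to e$. With a fixed linear Hermite interpolation scheme, $\|\pi\|_{C^2(B)}$ tends to zero as well. Choose $d$ near $e$ with $d_1\neq0$. Then $G$ is convex on $B$ and vanishes on the line through $0$ and $d$. The claim follows.

Since $C$ contains no line, its polar set has an interior point $b$. Thus $b\cdot x+\rho\|x\|\leqq1$ on $C$ for some $\rho>0$. Put $\ell(x)=1-b\cdot x/2$ and $T(x)=x/\ell(x)$. On $C$ we have $\ell(x)\geqq(1+\rho\|x\|)/2$, so $T(C)\subseteq B$ for $R=2/\rho$.

Take the test problem with $\psi_0=\ell(x)\|T(x)\|^2$ and $\psi_1=x_1$. Given $n$ points of $C$, apply the claim to their images under $T$, and replace $\psi_0$ by $\ell(x)G(T(x))$. This function is analytic, and it is convex as a perspective of $G$. It has the same values and gradients as $\psi_0$ at the given points. The map $T$ is a local homeomorphism at $0$ that preserves the sign of $x_1$. Hence the value $0$ is now dominated. □

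The next theorem shows that faithful convexity is the exact limit of such duality for convex programs.

**Theorem 7.** Let $C=R^n$ and $1\leqq r<\infty$. Let $\mathcal F$ be a linear space of $C^r$ functions that contains the constants. Assume that it is closed under multiplication by polynomials and under composition with affine maps of $R^n$ into itself. Consider the problems in which all $f_j$, $-h_j$, $g_i$ are convex members of $\mathcal F$.

(a) If every convex member of $\mathcal F$ is faithfully convex, the least number of points in an exact first order dual is $\min\{\lceil n/2\rceil+1,\ k+m\}$.

(b) Otherwise there is no exact dual. This remains true if the dual may use all derivatives of order at most $r$, at any finite number of points depending on the problem.

**Proof.** The space $\mathcal F$ contains all polynomials. So (a) follows from Lemma 1 and Theorems 1, 2 and 5.

For (b), take a convex member that is affine on a nondegenerate segment but not on its line. Restrict it to this line and subtract the affine function. The result is nonnegative, and its zero set is a nondegenerate interval other than the whole line. After an affine substitution, we have a convex member $\omega(t)$ of $\mathcal F$, where $t=x_1$, with $\omega=0$ on $[-1,1]$ and $\omega>0$ for $t>1$. Then $\chi(t)=\omega(t)+\omega(-t)$ is convex, even, and zero exactly on $[-1,1]$.

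Call a polynomial $p$ *good* if $p$, $tp'$ and $p''$ are positive for $|t|\geqq1$. For good $p$ and $0<\kappa\leqq1$, the function $\chi(\kappa t)p(t)$ is a convex member of $\mathcal F$. Indeed, it is continuously differentiable and vanishes for $|t|\leqq1/\kappa$. On each remaining half-line it is a product of two nonnegative convex functions that are monotone in the same sense.

Take the test problem with

$$\psi_0=\chi(t)(1+t^2),\qquad \psi_1=1-t.$$

Given finitely many points, let $t_1,\ldots,t_q$ be their distinct first coordinates outside $[-1,1]$. By adding a point we may assume $q\geqq1$. Put $V(t)=\prod_a(t-t_a)^{2r}$. Since $V$, $tV'$ and $V''$ are bounded below, $p_0=1+t^2+\varepsilon V$ is good for some $\varepsilon>0$.

On $|t|\geqq1$, each of $p_0$, $tp_0'$ and $t^2p_0''$ is at least a positive multiple of $t^{2rq}$. So $p_0$ remains good after adding a polynomial of lower degree with sufficiently small coefficients.

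For $\kappa<1$ near $1$, let $\pi_\kappa$ be the polynomial of degree less than $(r+1)q\leqq2rq$ that agrees to order $r$, at every $t_a$, with

$$\frac{\psi_0(t)}{\chi(\kappa t)}-1-t^2.$$

Since $\chi$ is $C^r$ and $\chi(t_a)>0$, we have $\pi_\kappa\to0$ as $\kappa\to1$. Thus, for $\kappa$ near $1$,

$$\tilde\psi_0=\chi(\kappa t)\big(p_0(t)+\pi_\kappa(t)\big)$$

is a convex member of $\mathcal F$. It agrees with $\psi_0$ to order $r$ at each $t_a$. On $[-1,1]$ both functions vanish together with their derivatives up to order $r$. But at $t=1/\kappa$ we have $\tilde\psi_0=0$ and $\psi_1<0$. So the dual value $0$ is dominated. □

The polynomials and the analytic functions fall under (a). The $C^r$ functions, the $C^\infty$ functions and the semialgebraic $C^r$ functions fall under (b).

**Remark 2.** For $C=R^n$ and $n\geqq2$, pseudoconvexity cannot be weakened to quasiconvexity, even for faithful analytic data. Take $\psi_0=Q^3$ and $\psi_1=-x_1$, where $Q=\|x\|^2+x_1$. Given finitely many points, put

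$$\tilde Q=Q+\varepsilon x_2e^{-\|x\|^2}\prod_{z^a\neq0}\|x-z^a\|^2.$$

For small $\varepsilon>0$ this function is strictly convex, so $\tilde Q^3$ is quasiconvex and faithful. It agrees with $Q^3$ to first order at all the points. Since $\tilde Q(0)=0$ and $\nabla\tilde Q(0)$ has a nonzero second component, some $x$ has $\tilde Q(x)<0$ and $x_1>0$. Hence no first order dual is exact for this class.

**Remark 3.** If $C\neq R^n$ contains a line, the least number of points for analytic convex data lies between $N+1$ and $n+1$. We do not determine it.

## 5. Particular Cases

(a) In $(VD_1)$, put $s=v$, $\lambda^t=0$ for $t<n$, and $\lambda^n=(u,w)$. What remains is the dual of Gulati and Ahmad (1998) with $u>0$, and with $w_ig_i(y)\geqq0$ imposed for each $i$. The lower levels supply the solutions that this dual lacks. For problem (E) we have $N=1$, and the value $v=s=0$ is attained at

$$y=0,\quad z^1=(-\tfrac12,0),\quad \lambda^0=\mu^{1,1}=0,\quad \lambda^1=\mu^{2,1}=(0,1),\quad \lambda^2=(1,0).$$

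(b) Let $C=R^n$ and $h_j=1$, and let all $f_j$, $g_i$ be convex polynomials. Belousov and Klatte (2002) proved that a convex polynomial attains its infimum on a nonempty set defined by finitely many convex polynomial inequalities, provided that the infimum is finite. For $v$ in the closure of $U$, apply this to

$$\text{Minimize }\tau\quad\text{subject to}\quad f(x)\leqq v+\tau\mathbf 1,\quad g(x)\leqq0,\quad\tau\geqq0.$$

It follows that $U$ is closed. Thus weak, strong and converse duality hold for every feasible convex polynomial multiobjective program, with no further assumption. The dual $(VD_1)$ has $O(n^2(k+m))$ variables and constraints, whatever the degrees. Like the classical Mond-Weir dual it is nonconvex in general, but its constraints are linear in the multipliers.

(c) Let $k=m=1$, with $f_1$, $-h_1$ and $g_1$ analytic and convex. On $R^n$, an exact first order dual needs exactly two points, in every dimension. On the positive orthant it needs exactly $n+1$, by Theorems 1, 2 and 6. The difference comes from functions such as $(x_1-x_2)^2/x_2$, which is constant on one ray of the orthant but not on the rays parallel to it.
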